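# Optimal differentially private low-rank trace regression under an arbitrary unknown Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether low rank still reduces the cost of differential privacy (DP) when the covariance of the measurement matrices is unknown and arbitrarily ill-conditioned. It does, with no loss in the rate. Let $M\in\mathbb R^{d_1\times d_2}$ have rank at most $r$, and let $d=d_1\vee d_2$. From $n\gtrsim (rd+\log(1/\delta))/\varepsilon$ observations, one $(\varepsilon,\delta)$-DP estimator of rank at most $r$ has prediction error $O\big(\sigma_\xi(\sqrt{rd/n}+rd/(n\varepsilon))\big)$ for every positive definite covariance. It needs no bound on $M$, on the covariance or on the noise level $\sigma_\xi$. A matching lower bound holds for each covariance, even when it is known and the measurement matrices are public. The estimator is an exponential mechanism whose base measure is built from the data by Weyl's tube formula. The main lemma shows that the density of this measure survives a Gaussian projection, whatever the curvature. The upper bound extends to all polynomially parametrized regression models.

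## 1 Introduction

Zha (2024) studies private low-rank trace regression when the Gaussian measurement matrices have known, well-conditioned covariances. The upper bound there exceeds the lower bound by a term proportional to the signal strength $\sigma_r$. That paper attributes the gap to the privacy of the measurement matrices, and introduces a weaker notion of privacy under which they are public.

A known covariance, however, already reveals the geometry in which $M$ must be estimated. Protecting the measurements should matter most when this geometry is visible only through the measurements themselves. Their covariance has order $(d_1d_2)^2$ entries and cannot be learned from $rd$ observations. We ask whether a private estimator can nevertheless benefit fully from low rank.

**Trace regression model.** We observe independent pairs $Z=\{(X_i,y_i)\}_{i=1}^n$ with
$$y_i=\langle X_i,M\rangle+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma_\xi^2)\ \text{ independent of }X_i.\tag{1}$$

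**Assumption 1** (Arbitrary Gaussian design). We have $\operatorname{vec}(X_i)\sim\mathcal N(0,\Lambda)$ and $\operatorname{rank}M\le r\le d_1\wedge d_2$. The matrix $M$, the covariance $\Lambda\succ0$ and the noise level $\sigma_\xi>0$ are unknown and otherwise unrestricted.

Error is measured in the prediction norm $\|B\|_\Lambda=(\mathbb E\langle X_1,B\rangle^2)^{1/2}$.

**Differential privacy.** Two data sets are neighbours if they differ in one pair. An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(A(Z)\in\mathcal Q)\le e^\varepsilon\,\mathbb P(A(Z')\in\mathcal Q)+\delta$ for all events $\mathcal Q$ and all neighbours $Z,Z'$, whether or not they follow (1). It is *weak* $(\varepsilon,\delta)$-DP (Zha, 2024), also called label private, if this is required only of neighbours with the same $X_1,\dots,X_n$. Throughout, $0<\varepsilon\le1$ and $0<\delta<1$.

**Notations.** We write $d=d_1\vee d_2$, $\|\cdot\|$ for the Euclidean or spectral norm, $\mathrm Df$ for a Jacobian matrix, and $\varphi_N$ for the standard Gaussian density on $\mathbb R^N$. We set $\operatorname{sgn}0=0$. The letters $C,c$ denote positive absolute constants that may change from line to line.

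### 1.1 Main results

Corollary 1 gives an $(\varepsilon,\delta)$-DP estimator $\widetilde M$ of rank at most $r$. Under Assumption 1 and for $n\ge C(rd+\log(1/\delta))/\varepsilon$, it satisfies
$$\|\widetilde M-M\|_\Lambda\le C\sigma_\xi\Big(\sqrt{\frac{rd}{n}}+\frac{rd}{n\varepsilon}\Big)\tag{2}$$
with probability at least $1-e^{-10rd}$. The bound has no logarithmic factor and does not involve $\Lambda$ or the singular values of $M$.

Theorem 2 shows that (2) is optimal for every fixed $\Lambda$ when $\delta\le\varepsilon/\sqrt{rd}$. This holds even among weak DP estimators that know $\Lambda$ and $\sigma_\xi$. Thus protecting the measurements and not knowing their law together cost only a constant factor.

Corollary 2 gives the same upper bound for any model parametrized by polynomials of degree $q$ in $p$ variables, with $p\log(2q)$ in place of $rd$. Theorem 4 shows that the conclusion fails if the measurements have unrelated unknown covariances.

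### 1.2 Motivations and related works

For known, well-conditioned designs, Zha (2024) obtains the Frobenius rate $\widetilde O\big(\sigma_\xi\sqrt{rd/n}+(\sigma_\xi+\sigma_r)rd/(n\varepsilon)\big)$, using sensitivities that hold with high probability under the model. Since $\|B\|_F\le\|B\|_\Lambda/\sqrt{\lambda_{\min}(\Lambda)}$, (2) shows in particular that the term in $\sigma_r$ is not statistically necessary.

Two existing approaches apply to an unknown $\Lambda$. The first ignores the rank. Private linear regression can adapt to the covariance (Liu et al., 2022; Brown et al., 2024; Anderson et al., 2025), but then it needs at least $d_1d_2$ observations.

The second runs the exponential mechanism (McSherry and Talwar, 2007) with a robust score and a fixed base measure on the structured set (Asi et al., 2023; Hopkins et al., 2023). Its privacy cost is the intrinsic dimension times a logarithm of a priori range and conditioning bounds. See Corollary 6.5 of Asi et al. (2023) for sparse regression. Chen et al. (2026) obtain costs of intrinsic order in polynomial time for several structured problems, using sketches in a geometry fixed in advance.

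To our knowledge, no earlier guarantee under Assumption 1 applies with $n\ll d_1d_2$. Unknown covariance can be costly elsewhere: Gaucher et al. (2026) show that it rules out dimension-free private mean estimation in the Euclidean norm.

Our difficulty is the base measure. On a linear model, the volume measures of all the norms $\|\cdot\|_\Lambda$ are proportional, so Lebesgue measure serves for all of them. On a curved model this fails. Even the correct volume measure is unsuitable, since thin parts of the model can have arbitrarily little volume. We therefore use a data-dependent measure that also counts curvature.

Several ingredients are borrowed:

- Tubes and curvature measures as a notion of size for algebraic sets go back to Weyl (1939) and to Vitushkin (see Yomdin and Comte, 2004).
- Our score is a form of regression depth (Rousseeuw and Hubert, 1999), which Gao (2020) applied to low-rank models. Brown et al. (2021) used depth for covariance-free private estimation.
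- Minimizing a monotone statistic over deletions comes from Fang et al. (2022); see also Brown et al. (2026).
- Adding an abort symbol of fixed weight follows Ghazi et al. (2020).

The new elements are the base measure and the pointwise comparison in Lemma 2.

### 1.3 Organization

Section 2 constructs the noise scale and the base measure. Section 3 gives the lower bound, and Section 4 gives the estimator and its error. Section 5 discusses weak DP and computation. Proofs are in Appendices A to E.

## 2 DP-initialization

We work in a more general setting. Let $X_i\sim\mathcal N(0,\Lambda)$ in $\mathbb R^m$ with $\Lambda\succeq0$, and let (1) hold for some $M\in\mathbb R^m$ and $\sigma_\xi>0$. The model is a known polynomial map $\Phi:\mathbb R^p\to\mathbb R^m$ of degree at most $q$, where $p,q\ge1$. Write
$$r_i(t)=y_i-\langle X_i,\Phi(t)\rangle,\qquad \rho(t)=\|\Phi(t)-M\|_\Lambda .$$
Fix an integer $k$ such that
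$$k\ge C_0\,p\log(2q),\qquad n\ge C_1\,\frac{k+\log(1/\delta)}{\varepsilon},\tag{3}$$
where $C_0,C_1$ are sufficiently large absolute constants. The other constants in the proofs of Theorems 1 and 3 do not depend on them. Put
$$\alpha=\sqrt{k/n}+k/(n\varepsilon),\qquad \gamma=\varepsilon/12,\qquad J=\lfloor n/10^4\rfloor .$$
Note that $\alpha\le2/\sqrt{C_1}$ is small.

**Assumption 2.** (a) For Lebesgue-almost every $z\in\mathbb R^m$, the function $t\mapsto\|\Lambda^{1/2}\Phi(t)-z\|$ has a minimizer at which $\Lambda^{1/2}\mathrm D\Phi(t)$ has rank $p$. (b) Some $t_0$ satisfies $\rho(t_0)\le\alpha\sigma_\xi$.

Appendix C shows that Assumption 1 implies Assumption 2 for a quadratic $\Phi$.

### 2.1 Algorithm for DP-initialization

For a polynomial map $f:\mathbb R^p\to\mathbb R^N$ with $N\ge p$, define
$$\Gamma_f(t)=\mathrm Df(t)^\top \mathrm Df(t),\qquad \nu_f(t)=\ker \mathrm Df(t)^\top,\qquad H_f(t,w)=\nabla_t^2\langle w,f(t)\rangle,$$
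$$j_f(t,w)=\frac{|\det(\Gamma_f(t)-H_f(t,w))|}{\sqrt{\det\Gamma_f(t)}} .$$
Set $j_f=0$ where $\Gamma_f(t)$ is singular. With $w$ a standard Gaussian vector in the normal space $\nu_f(t)$, the *tube density* and its quadratic version are
$$\tau_f(t)=(2\pi)^{-p/2}\,\mathbb E\, j_f(t,w),\qquad \bar\tau_f(t)=(2\pi)^{-p/2}\big(\mathbb E\, j_f(t,w)^2\big)^{1/2}.$$
Neither changes when a constant is added to $f$.

> **Algorithm 1** (Noise scale and base measure)
>
> 1. Let $s_j$ be the infimum over $t$ of the $j$-th smallest of $|r_1(t)|,\dots,|r_n(t)|$. For $s\in2^{\mathbb Z}$, let $N(s)$ count the integers $j\in[n/2,3n/5]$ with $s\le s_j<2s$.
> 2. Draw $s\in2^{\mathbb Z}\cup\{\perp\}$ with probabilities proportional to $e^{\gamma N(s)}-1$ for $s\in2^{\mathbb Z}$ and to $e^{\gamma n/50}$ for $\perp$. Stop if $s=\perp$.
> 3. For each $I\subset[n]$ of size $k$, put
> $$f_I(t)=-\frac{(r_i(t))_{i\in I}}{\alpha s},\qquad g_I(t)=\tau_{f_I}(t)\,\mathbf 1\{\|f_I(t)\|\le16\sqrt k/\alpha\}.$$
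> 4. For $0\le j\le J$, put
> $$W_j(t)=\min_{S\subset[n],\,|S|=n-j}\binom nk^{-1}\sum_{I\subset S,\,|I|=k}g_I(t),\qquad W(t)=\max_{0\le j\le J}e^{-\gamma(J-j)}W_j(t).$$

Only $s$ is released. The function $W$ is kept for Algorithm 2.

### 2.2 Tube representation formula

Let $\operatorname{Crit}(z)$ be the set of $t$ such that $\Gamma_f(t)\succ0$ and $z-f(t)\in\nu_f(t)$. These are critical points of the squared distance to $z$. The next lemma combines Weyl's classical Jacobian computation with Bézout's theorem.

**Lemma 1** (Tube representation formula). *Let $f:\mathbb R^p\to\mathbb R^N$ have degree at most $q$. For measurable $h\ge0$,*
$$\int_{\mathbb R^p}\int_{\nu_f(t)}h(t,w)\,j_f(t,w)\,dw\,dt=\int_{\mathbb R^N}\sum_{t\in\operatorname{Crit}(z)}h(t,z-f(t))\,dz.\tag{4}$$
*If $A$ is measurable and $f(A)$ lies in a ball of radius $u\sqrt N$, then*
$$\int_A\tau_f\le(2q)^p\big(e(1+u^2)\big)^{N/2}.\tag{5}$$

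The bound (5) holds for every data set. The following lemma supplies the lower bound that we need for Gaussian data.

**Lemma 2** (Tube densities survive projection). *Let $f:\mathbb R^p\to\mathbb R^m$ be polynomial, let $k\ge16p$, and let $G\in\mathbb R^{k\times m}$ have independent standard Gaussian entries. For every $t$,*
$$\mathbb P\big(\tau_{Gf/\sqrt k}(t)\ge e^{-Ck}\,\bar\tau_f(t)\big)\ge1-3e^{-k/32}.$$

The constant does not depend on $m$ or on the derivatives of $f$. This is why $\Lambda$ disappears from our bounds.

### 2.3 Privacy and utility guarantees of the initialization

**Theorem 1.** *Suppose (3) holds.*

1. *The scale $s$ is $(\varepsilon/2,\delta/2)$-DP. For every fixed $s$ and all neighbours $Z,Z'$, we have $W\le W_0$, $\int W_0\le e^{\gamma J/4}$, and*
$$W(t;Z)\le e^\gamma\,W(t;Z')+e^{-\gamma J}\,W_0(t;Z).\tag{6}$$
2. *Under Assumption 2, $s\in(\sigma_\xi/4,\sigma_\xi]$ with probability at least $1-2e^{-2k}$.*
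3. *Under Assumption 2, for every fixed $s\in(\sigma_\xi/4,\sigma_\xi]$ and every $u\ge1$,*
$$\mathbb P\Big(\int_{\rho\le2\alpha\sigma_\xi}W\ge e^{-Ck}\Big)\ge1-e^{-2k},\qquad \mathbb E\int_{\rho\le u\alpha\sigma_\xi}W\le(Cu)^k.\tag{7}$$

So $W$ is stable on all data sets. On Gaussian data, its mass near $M$ behaves like $k$-dimensional volume in the unknown norm, up to factors $e^{O(k)}$.

## 3 Minimax lower bounds

We adapt the score attack of Cai et al. (2023) so that only a response is resampled. The resulting bound applies to weak DP and to each covariance separately.

**Theorem 2.** *Fix $\Lambda\succ0$ and $\sigma_\xi>0$. Let $n\ge rd$ and $\delta\le\varepsilon/\sqrt{rd}$. Let $\widetilde M$ be any weak $(\varepsilon,\delta)$-DP estimator, of any rank, which may depend on $\Lambda$ and $\sigma_\xi$. Then, for some $M$ of rank at most $r$,*
$$\mathbb P\Big(\|\widetilde M-M\|_\Lambda>\frac{\sigma_\xi}{250}\Big(\sqrt{\frac{rd}n}+\frac{rd}{n\varepsilon}\Big)\Big)>\frac1{100}.$$

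## 4 Upper bounds with differential privacy

We score a parameter by how well the signs of its residuals can be predicted within the model:
$$\mathcal L(t)=\sup_{t'\in\mathbb R^p}\frac1n\sum_{i=1}^n\operatorname{sgn}r_i(t)\cdot\operatorname{sgn}\langle X_i,\Phi(t')-\Phi(t)\rangle\ \in[0,1].$$
Both $\mathcal L$ and the $s_j$ are semialgebraic, hence measurable.

> **Algorithm 2** (DP tube sampling)
>
> 1. Run Algorithm 1 to obtain $s$ and $W$.
> 2. Give $\mathbb R^p$ the measure $\mu_Z(dt)=e^{-\gamma n\mathcal L(t)}W(t)\,dt$, and give $\perp$ the mass $e^{-\gamma J/2}$. Normalize and draw $\tilde t$.
> 3. Return $\widetilde M=\Phi(\tilde t)$. If either draw is $\perp$, return $\Phi(0)$.

**Theorem 3.** *Under (3), Algorithm 2 is $(\varepsilon,\delta)$-DP. If Assumption 2 also holds, then with probability at least $1-e^{-k}$,*
$$\|\widetilde M-M\|_\Lambda\le C\sigma_\xi\Big(\sqrt{\frac kn}+\frac k{n\varepsilon}\Big).\tag{8}$$

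**Corollary 1** (Low-rank matrices). *Let $n\ge C(rd+\log(1/\delta))/\varepsilon$. There is an $(\varepsilon,\delta)$-DP estimator of rank at most $r$, given only the data and $r,\varepsilon,\delta$, that satisfies (2) with probability at least $1-e^{-10rd}$ under Assumption 1.*

**Corollary 2** (Polynomial models). *Let $\Phi$ be any polynomial map of degree at most $q$, suppose (3) holds, and fix $R>0$. There is an $(\varepsilon,\delta)$-DP estimator with values in $\Phi(\mathbb R^p)$ with the following property. For every $\Lambda\succeq0$, every $\sigma_\xi>0$ and every $M=\Phi(t^*)$ with $\|t^*\|\le R\sigma_\xi$, it satisfies (8) with probability at least $1-e^{-k}$.*

In Corollary 2, neither the error nor the sample size depends on $R$. Examples include positive semidefinite matrices of rank at most $r$, with $k\asymp rd$, and tensors in $(\mathbb R^d)^{\otimes q}$ of CP rank at most $r$, with $k\asymp qrd\log(2q)$.

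## 5 Discussion

By Theorem 2 and Corollary 1, DP and weak DP have the same rate in the stated range whenever the Gaussian measurements share a covariance. Some link between the covariances is necessary.

**Theorem 4.** *Let $d_1=d_2=1$, $\sigma_\xi=1$, $\varepsilon=0.1$ and $\delta=1/(50n^2)$. Let $X_i\sim\mathcal N(0,\lambda_i^2)$ be independent. Consider the task of achieving $|\widetilde M-M|\le1/\min_i\lambda_i$ with probability at least $0.9$, for all $M\in[0,1]$ and all unknown $\lambda_1,\dots,\lambda_n>0$. A weak $(\varepsilon,\delta)$-DP estimator achieves this for all large $n$. No $(\varepsilon,\delta)$-DP estimator achieves it for any $n$.*

Algorithm 2 does not run in polynomial time. Under Assumption 1, finding an accurate rank-one estimate is NP-hard under randomized reductions even without privacy, as the following argument shows.

Given an instance of positive 1-in-3 SAT, impose the equations $B_{00}=1$ and $B_{0i}=B_{i0}=B_{ii}$, together with $B_{0a}+B_{0b}+B_{0c}=1$ for each clause. Write them as $\langle A_l,B\rangle=c_l$. A satisfying assignment gives a rank-one solution $M$. With standard Gaussian $g_l$ and $G$, generate $X=\sum_lg_lA_l+\eta G$ and $y=\sum_lg_lc_l+\xi$. For polynomially small $\eta$, the sample is close in total variation to one from (1).

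For a small constant $\sigma_\xi$, an estimate satisfying (2) violates each equation by at most $0.001$. The identity $B_{00}B_{ii}=B_{0i}B_{i0}$ then puts each $B_{0i}$ within $0.01$ of $\{0,1\}$, and rounding solves the instance.

We leave open the rate for $n\ll rd/\varepsilon$ and the extension to non-Gaussian designs.

## A Proof of Theorem 1

Part 1 collects two tools. Part 2 proves the first assertion, Part 3 the second, and Part 4 the third.

### A.1 Part 1

**Lemma 3.** *Let $\mu_Z$ be finite measures such that $\mu_Z(A)\le e^\beta\mu_{Z'}(A)+b$ for all neighbours and all measurable $A$, where $1\le e^\beta\le2$. Add an atom of mass $a>0$ at $\perp$ and normalize. A draw from the result is $(2\beta,3b/a)$-DP.*

Under Assumption 2, let $T$ be the set of unit vectors obtained by normalizing the nonzero vectors $\Lambda^{1/2}(\Phi(t)-\Phi(t_0))$.

**Lemma 4.** *For $z\sim\mathcal N(0,I_m)$, we have $\mathbb E\sup_{v\in T}|\langle z,v\rangle|\le\sqrt k/4$. Moreover, there are an absolute constant $C_2\ge1$ and an event $\mathcal E$ of probability at least $1-e^{-2k}$ on which the sample means of*
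$$\mathbf 1\{|r_i(t)|\le u\}\qquad\text{and}\qquad\operatorname{sgn}r_i(t)\cdot\operatorname{sgn}\langle X_i,\Phi(t')-\Phi(t)\rangle$$
*are within $C_2\alpha$ of their expectations, simultaneously for all $t,t',u$.*

Since $(2q)^p\le e^{k/2}$, Lemma 1 gives
$$\int_A\tau_{f_I}\le\big(e(1+u)\big)^k\quad\text{whenever $f_I(A)$ lies in a ball of radius }u\sqrt k.\tag{9}$$

### A.2 Part 2

For neighbours, $s_j(Z')\le s_{j+1}(Z)$, and symmetrically. Hence, for each $u$, the number of $j\in[n/2,3n/5]$ with $s_j<u$ changes by at most one. So each $N(s)$ changes by at most two, and
$$e^{\gamma N(s;Z)}-1\le e^{2\gamma}\big(e^{\gamma N(s;Z')}-1\big)+3\gamma\,\mathbf 1\{N(s;Z)\ge1\}.$$
By Lemma 3 with $b=3\gamma n$, the scale is $(4\gamma,\,9\gamma ne^{-\gamma n/50})$-DP. By (3), it is $(\varepsilon/2,\delta/2)$-DP.

Since $g_I\ge0$, we have $W_j\le W_0$ and therefore $W\le W_0$. By (9), $\int g_I\le(47/\alpha)^k$. Put $x=n\varepsilon/k\ge C_1$. Then $1/\alpha\le x$ and $\gamma J\ge ckx$, so
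$$\int W_0\le(47x)^k\le e^{\gamma J/4}.$$

Let $j\ge1$, and let $S$ attain $W_{j-1}(t;Z')$. Delete from $S$ the index at which $Z$ and $Z'$ differ, or any index if that one is absent. This shows $W_j(t;Z)\le W_{j-1}(t;Z')$. Thus the terms $j\ge1$ in $W(t;Z)$ are at most $e^\gamma W(t;Z')$. The term $j=0$ is the last term of (6).

### A.3 Part 3

Work on $\mathcal E$, with $C_2\alpha\le0.01$. Each $r_i(t)$ is a centred Gaussian variable of variance $\sigma_\xi^2+\rho(t)^2$. Hence
$$\mathbb P(|r_i(t)|\le0.65\sigma_\xi)<0.485\ \text{ for all }t,\qquad \mathbb P(|r_i(t_0)|\le\sigma_\xi)>0.67 .$$
It follows that $s_j\in[0.65\sigma_\xi,\sigma_\xi]$ for all $j\in[n/2,3n/5]$.

Only the two powers of two in $(\sigma_\xi/4,\sigma_\xi]$ can therefore have positive weight, and one of them has $N(s)\ge n/25$. The probability of $\perp$ is at most $e^{\gamma n/50}/(e^{\gamma n/25}-1)\le e^{-2k}$.

### A.4 Part 4

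Fix $s\in(\sigma_\xi/4,\sigma_\xi]$ and define
$$f(t)=\frac{\sqrt k\,\Lambda^{1/2}(\Phi(t)-\Phi(t_0))}{\alpha s},\qquad \mathcal B=\{t:\|f(t)\|\le\sqrt k\}\subset\{\rho\le2\alpha\sigma_\xi\}.$$
The matrix with rows $X_i$, $i\in I$, can be realized as $G\Lambda^{1/2}$ with $G$ standard Gaussian. Then
$$f_I(t)=f_I(t_0)+Gf(t)/\sqrt k.\tag{10}$$

*Step 1: the population mass.* Let $z\sim\mathcal N(0,I_m)$. By Assumption 2(a), almost surely $\|f(t)-z\|$ has a minimizer $\hat t\in\operatorname{Crit}(z)$. Since $f(t_0)=0$, we have $\|f(\hat t)\|^2\le2\langle z,f(\hat t)\rangle$, and so $\|f(\hat t)\|\le2\sup_{v\in T}|\langle z,v\rangle|$.

By Lemma 4 and Markov's inequality, $\operatorname{Crit}(z)$ meets $\mathcal B$ with probability at least $1/2$. Formula (4) gives
$$\frac12\le\int_{\mathcal B}\int_{\nu_f(t)}\varphi_m(f(t)+w)\,j_f(t,w)\,dw\,dt .$$
The inner integral equals $(2\pi)^{-p/2}e^{-\|f(t)\|^2/2}\,\mathbb E\big[e^{-\langle f(t),w\rangle}j_f(t,w)\big]$. By Cauchy–Schwarz, it is at most $e^{\|f(t)\|^2/2}\bar\tau_f(t)$. Hence $\int_{\mathcal B}\bar\tau_f\ge e^{-k/2}/2$. Fix a nonrandom function $F$ with
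$$0\le F\le\bar\tau_f\mathbf 1_{\mathcal B},\qquad\int F=e^{-k}.$$

*Step 2: one block.* Fix $t\in\mathcal B$. Its residuals have standard deviation at most $2\sigma_\xi\le8s$. So the indicator in $g_I(t)$ vanishes with probability at most $\mathbb P(\chi_k>2\sqrt k)\le e^{-k/2}$.

Call $I$ *bad* if $g_I(t)<e^{-Ck}F(t)$, with $C$ as in Lemma 2. By (10) and that lemma, $I$ is bad with probability at most $4e^{-k/32}\le e^{-k/40}$.

*Step 3: all deletions.* Fix $S$ of size $n-J$, and let $U_S$ be the fraction of its $k$-subsets that are bad. Put $L=\lfloor(n-J)/k\rfloor\ge n/(2k)$. As in Hoeffding (1963), $U_S$ is the average, over orderings of $S$, of the fraction of bad blocks among the first $L$ consecutive disjoint blocks.

Disjoint blocks are independent, so Jensen's inequality gives $\mathbb E\exp(kLU_S/40)\le2^L$. Therefore
$$\mathbb P(U_S\ge1/2)\le(2e^{-k/80})^L\le e^{-n/200}.$$
There are $\binom nJ\le(en/J)^J\le e^{n/400}$ choices of $S$. Also $\binom{n-J}k\ge2^{-k}\binom nk$. After enlarging $C$,
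$$\mathbb P\big(W_J(t)<e^{-Ck}F(t)\big)\le e^{-n/400}\qquad\text{for every }t\in\mathcal B .$$
By Fubini's theorem and Markov's inequality, the exceptional $t$ carry at most half the mass of $F$, except with probability $2e^{-n/400}\le e^{-2k}$. Since $W\ge W_J$, the first bound in (7) follows.

*Step 4: the upper bound.* Let $Y=k^{-1/2}\sup_{v\in T}\|Gv\|$. Chevet's inequality (Vershynin, 2018, Section 8.7) states that $\mathbb E\sup_{v\in T}\|Gv\|\le C(\sqrt k+\mathbb E\sup_{v\in T}\langle z,v\rangle)$. So $\mathbb EY\le C$ by Lemma 4. As $Y$ is $k^{-1/2}$-Lipschitz in $G$, Gaussian concentration gives $(\mathbb EY^k)^{1/k}\le C$.

If $\rho(t)\le u\alpha\sigma_\xi$, then $\|f(t)\|\le8u\sqrt k$. By (10), $\|f_I(t)-f_I(t_0)\|\le8uY\sqrt k$. Now (9) yields
$$\mathbb E\int_{\rho\le u\alpha\sigma_\xi}W_0\le\mathbb E\big(e(1+8uY)\big)^k\le(Cu)^k .$$
Since $W\le W_0$, this proves the second bound in (7). ∎

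## B Proof of Theorem 2

By scaling, take $\sigma_\xi=1$. The matrices supported on $r$ fixed rows, or on $r$ fixed columns, form a linear space of matrices of rank at most $r$. One of the two choices has dimension $p_0=rd$.

Restrict $M$ to this space, and let $\theta$ be its coordinate vector in a basis that is orthonormal for $\|\cdot\|_\Lambda$. Then $y_i=\langle x_i,\theta\rangle+\xi_i$, where $x_i\sim\mathcal N(0,I_{p_0})$ is a function of $X_i$. Let $\hat\theta$ be the coordinate vector of the $\Lambda$-orthogonal projection of $\widetilde M$. Put $v=\hat\theta/\|\hat\theta\|$, with $v=0$ if $\hat\theta=0$.

Set $a=\frac1{25}\big(\sqrt{p_0/n}+p_0/(n\varepsilon)\big)$. Suppose, for a contradiction, that $\mathbb P(\|\hat\theta-\theta\|>a/10)\le1/100$ for every $\theta$.

*Step 1: a lower bound on the attack.* Draw $\theta\sim\mathcal N(0,a^2I/p_0)$, so that $\mathbb E\|\theta\|\ge0.79a$ and $\mathbb E\|\theta\|^2=a^2$. When $\|\hat\theta-\theta\|\le a/10$, we have $\langle v,\theta\rangle\ge\|\theta\|-a/5$. In all cases $\langle v,\theta\rangle\ge-\|\theta\|$. By Cauchy–Schwarz,
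$$\mathbb E\langle v,\theta\rangle\ge(0.79-0.2-0.2)\,a\ge a/3 .$$
The gradient of the log posterior density is $\sum_i\xi_ix_i-p_0\theta/a^2$, and it has conditional mean zero given the data. Hence
$$\mathcal A:=\sum_i\mathbb E\,\xi_i\langle v,x_i\rangle=\frac{p_0}{a^2}\,\mathbb E\langle v,\theta\rangle\ge\frac{p_0}{3a}.$$

*Step 2: two upper bounds.* First, $\mathcal A\le\mathbb E\|\sum_i\xi_ix_i\|\le\sqrt{np_0}$.

Next, let $v^{(i)}$ be the output when $\xi_i$ is replaced by an independent copy. This leaves every $X_j$ unchanged. Condition on $\theta$ and both data sets, and apply weak DP to the positive and negative parts of $\xi_i\langle v,x_i\rangle$. This gives
$$\mathbb E\,\xi_i\langle v,x_i\rangle\le\mathbb E\,\xi_i\langle v^{(i)},x_i\rangle+(e^\varepsilon-1)\,\mathbb E|\xi_i\langle v^{(i)},x_i\rangle|+2\delta\,\mathbb E\|\xi_ix_i\|.$$
The pair $(v^{(i)},x_i)$ is independent of $\xi_i$ and has the law of $(v,x_i)$. So the first term on the right vanishes. For the second, we use
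$$\sum_i\mathbb E|\langle v,x_i\rangle|\le\sqrt n\,\mathbb E\|[x_1,\dots,x_n]\|\le\sqrt n(\sqrt n+\sqrt{p_0})\le2n .$$
Thus $\mathcal A\le4n\varepsilon+2n\delta\sqrt{p_0}\le6n\varepsilon$.

The two steps give $\sqrt{p_0/n}\le3a$ and $p_0/(n\varepsilon)\le18a$. Their sum is $25a\le21a$, a contradiction. ∎

## C Proof of Theorem 3

### C.1 Part 1

We first prove privacy. Fix $s$. Changing one observation changes $n\mathcal L(t)$ by at most two. Since $\mathcal L\ge0$, Theorem 1 gives
$$\mu_Z(A)\le e^{3\gamma}\mu_{Z'}(A)+e^{-3\gamma J/4}.$$
By Lemma 3, the second draw is $(6\gamma,3e^{-\gamma J/4})$-DP, hence $(\varepsilon/2,\delta/2)$-DP by (3). Composing it with the draw of $s$ proves the claim.

### C.2 Part 2

We show that on $\mathcal E$, for all $t$,
$$\frac15\min\Big\{\frac{\rho(t)}{\sigma_\xi},1\Big\}-C_2\alpha\le\mathcal L(t)\le\frac{\rho(t)}{\sigma_\xi}+C_2\alpha.\tag{11}$$
For centred jointly Gaussian variables with correlation $\omega$, the product of their signs has mean $\frac2\pi\arcsin\omega$. For $\omega\ge0$, this lies between $2\omega/\pi$ and $\omega$. The correlation of $r_i(t)$ with any linear function of $X_i$ is at most $\rho(t)/\sigma_\xi$. This gives the upper bound.

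The lower bound is trivial if $\rho(t)<3\alpha\sigma_\xi$. Otherwise take $t'=t_0$. The vector $\Phi(t_0)-\Phi(t)$ is within $\rho(t)/3$ of $M-\Phi(t)$ in $\|\cdot\|_\Lambda$. Hence
$$\omega\ge\frac{\frac23\rho(t)^2}{\frac43\rho(t)\sqrt{\sigma_\xi^2+\rho(t)^2}}\ge\frac1{2\sqrt2}\min\Big\{\frac{\rho(t)}{\sigma_\xi},1\Big\},$$
and (11) follows.

### C.3 Part 3

Fix $s\in(\sigma_\xi/4,\sigma_\xi]$, and put $\Theta=\gamma n\alpha\ge k/12$. By (7) and (11), outside an event of probability $2e^{-2k}$, the event $\mathcal E$ holds and
$$\mu_Z(\mathbb R^p)\ge e^{-(2+C_2)\Theta-Ck}\ge e^{-C_3\Theta}$$
for an absolute constant $C_3$. We bound the mass of three kinds of bad output by $e^{-(C_3+24)\Theta}$ each.

The atom has mass $e^{-\gamma J/2}$. On $\mathcal E$, the set $\{\rho>\sigma_\xi\}$ has mass at most $\exp(-\gamma n/5+C_2\Theta+\gamma J/4)$. Both bounds suffice because $\alpha$ is small.

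For the remaining outputs, let $u$ range over $C_4,2C_4,4C_4,\dots$, and split into the shells $u\alpha\sigma_\xi<\rho\le2u\alpha\sigma_\xi$. By (7), (11) and $k\le12\Theta$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mu_Z(C_4\alpha\sigma_\xi<\rho\le\sigma_\xi)\big]\le\sum_ue^{-(u/5-C_2)\Theta}(Cu)^{12\Theta}\le e^{-(C_3+24)\Theta}$$
for a large absolute constant $C_4$.

With this fixed $s$, the second draw therefore fails to satisfy $\rho(\tilde t)\le C_4\alpha\sigma_\xi$ with probability at most $2e^{-2k}+3e^{-24\Theta}\le5e^{-2k}$. Take a union bound over the two powers of two in $(\sigma_\xi/4,\sigma_\xi]$, and add the failure probability of the first draw. The total is at most $12e^{-2k}\le e^{-k}$. ∎

### C.4 Proof of Corollaries 1 and 2

For Corollary 1, identify matrices with their vectorizations and take
$$\Phi(A,B)=\begin{pmatrix}B\\AB\end{pmatrix},\qquad A\in\mathbb R^{(d_1-r)\times r},\quad B\in\mathbb R^{r\times d_2}.$$
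Then $q=2$ and $rd\le p=r(d_1+d_2-r)\le2rd$. Choose $k=\lceil C_0p\log4\rceil\ge10rd$. The image of $\Phi$ is dense in the matrices of rank at most $r$, so Assumption 2(b) holds.

To check Assumption 2(a), let $B_z$ minimize $\|\Lambda^{1/2}B'-z\|$ over the closed set of matrices $B'$ of rank at most $r$. There are three cases.

- Suppose $\operatorname{rank}B_z<r$. Any single entry of $B_z$ can be varied without leaving the set, so $z=\Lambda^{1/2}B_z$. Such $z$ form a null set.
- Suppose $B_z$ has rank $r$ but its first $r$ rows are dependent. Such matrices form a null subset of the manifold $\mathbb M_r$ of rank-$r$ matrices. Their normal spaces form a null subset of the $d_1d_2$-dimensional normal bundle of $\Lambda^{1/2}\mathbb M_r$. The point $z$ lies in the image of this subset under the smooth map $(x,w)\mapsto x+w$, and that image is null.
- Otherwise $B_z=\Phi(A,B)$ with $B$ of rank $r$. The derivative $(\dot A,\dot B)\mapsto(\dot B,\dot AB+A\dot B)$ is injective there.

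Theorem 3 now gives Corollary 1.

For Corollary 2, the algorithm appends an independent $\mathcal N(0,I_p)$ vector to each $X_i$. It then uses the map $t\mapsto(\Phi(t),\alpha t/R)$, and the true coefficient is $(M,0)$. The new coordinates make the distance in Assumption 2(a) coercive and the Jacobian injective. Assumption 2(b) holds with $t_0=t^*$. Apply Theorem 3 and discard the new coordinates, which can only reduce the error. Privacy holds conditionally on the appended vectors, hence unconditionally. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

Near a point where $\Gamma_f\succ0$, choose a smooth orthonormal frame $o_1,\dots,o_{N-p}$ of $\nu_f(t)$. Differentiating $\mathrm Df^\top o_l=0$ gives $\mathrm Df^\top\mathrm Do_l=-H_f(t,o_l)$.

Express the derivative of $(t,u)\mapsto f(t)+\sum_lu_lo_l(t)$ in the orthonormal basis formed by the columns of $\mathrm Df\,\Gamma_f^{-1/2}$ and the $o_l$. It is block triangular. Its diagonal blocks are $\Gamma_f^{-1/2}(\Gamma_f-H_f(t,w))$ and the identity, where $w=\sum_lu_lo_l$. So its absolute determinant is $j_f(t,w)$, and the area formula gives (4).

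Points of $\operatorname{Crit}(z)$ solve the $p$ equations $\mathrm Df(t)^\top(f(t)-z)=0$, each of degree less than $2q$. The Jacobian of this system is $\Gamma_f(t)-H_f(t,z-f(t))$. By (4) with $h=\mathbf 1\{j_f=0\}$, all these solutions are nondegenerate for almost every $z$. Bézout's theorem then gives $|\operatorname{Crit}(z)|\le(2q)^p$.

For (5), centre the ball at the origin. If $\|x\|\le u\sqrt N$, then
$$\|z-x\|^2\ge\frac{\|z\|^2}{1+u^2}-\frac{\|x\|^2}{u^2}\ge\frac{\|z\|^2}{1+u^2}-N .$$
Apply (4) with $h(t,w)=\mathbf 1_A(t)\varphi_N(w)$ to obtain
$$\int_A\tau_f\le(2q)^pe^{N/2}\int\varphi_N\big(z/\sqrt{1+u^2}\big)\,dz=(2q)^p\big(e(1+u^2)\big)^{N/2}.\qquad∎$$

### D.2 Proof of Lemma 2

*Step 1: two facts about polynomials.* Write $\|Q\|_{\rm c}$ for the sum of the absolute values of the coefficients of $Q$. If $Q$ has $N\le k$ variables and degree at most $k$, then
$$\|Q\|_{\rm c}\le36^k\cdot2^{-N}\int_{[-1,1]^N}|Q|.\tag{12}$$
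To see this, expand $Q$ in products $L_\beta$ of Legendre polynomials. There are at most $4^k$ terms. Since $|L_\beta|\le1$ on the cube, each expansion coefficient is at most $\prod_i(2\beta_i+1)\le3^k$ times the mean of $|Q|$. The three-term recurrence gives $\|L_\beta\|_{\rm c}\le3^{|\beta|}\le3^k$.

The second fact is the inequality of Carbery and Wright (2001). A nonzero polynomial $h$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P\big(|h|\le x(\mathbb Eh^2)^{1/2}\big)\le C\sqrt x$ for all $x>0$. Consequently,
$$\mathbb E|h|^{-1/4}\le C\,|\mathbb Eh|^{-1/4}.\tag{13}$$

*Step 2: separating tangent and normal directions.* We may assume $\Gamma=\Gamma_f(t)\succ0$. Put
$$U=\mathrm Df(t)\Gamma^{-1/2},\qquad\Pi=I-UU^\top,\qquad A=GU,\qquad\Omega=A^\top A/k .$$
The $k\times p$ matrix $A$ is standard Gaussian and independent of $G\Pi$. Its singular values lie within $\sqrt p+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Thus $\frac14I\preceq\Omega\preceq\frac94I$ with probability at least $1-2e^{-k/32}$. Condition on such an $A$.

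The normal space of $Gf/\sqrt k$ at $t$ is $\ker A^\top$. Choose an orthonormal basis $o_1,\dots,o_N$ of it, where $N=k-p$. The vectors $b_l=G^\top o_l=(G\Pi)^\top o_l$ are independent with law $\mathcal N(0,\Pi)$. Define
$$b(u)=k^{-1/2}\sum_{l=1}^Nu_lb_l,\qquad K(w)=\Gamma^{-1/2}H_f(t,w)\Gamma^{-1/2},$$
$$Q(u)=\det\big(\Omega-K(b(u))\big),\qquad P(w)=\det(I-K(w))^2 .$$
Note that $K(w)$ is symmetric and linear in $w$. With $u\sim\mathcal N(0,I_N)$ and $w\sim\mathcal N(0,\Pi)$, the definitions give
$$\frac{\tau_{Gf/\sqrt k}(t)}{\bar\tau_f(t)}=\frac{\mathbb E_u|Q(u)|}{\sqrt{\det\Omega\cdot\mathbb E_wP(w)}}.\tag{14}$$
Here $\mathbb E_wP>0$, because $P\ge0$ and $P(0)=1$.

*Step 3: replacing $\Omega$ by the identity.* The Gaussian density is at least $c^k$ on $[-1,1]^N$. So (12) gives $\|Q\|_{\rm c}\le C^k\,\mathbb E_u|Q|$.

Fix $u$ in this cube and write $K=K(b(u))$. Let $\kappa_1\ge\dots\ge\kappa_p$ be the singular values of $K$. Those of the symmetric matrix $\Omega^{-1/2}K\Omega^{-1/2}$ are at least $\frac49\kappa_j$. Evaluating $Q$ at the imaginary point $\mathrm iu$ gives
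$$\|Q\|_{\rm c}\ge|\det(\Omega-\mathrm iK)|\ge4^{-p}\prod_j\Big(1+\tfrac{16}{81}\kappa_j^2\Big)^{1/2}\ge c^p\prod_j(1+\kappa_j)\ge c^p\sqrt{P(b(u))}.$$
Now apply (12) to $u\mapsto P(b(u))$, which has degree at most $2p\le k$. We obtain
$$\|P(b(\cdot))\|_{\rm c}\le C^k\,(\mathbb E_u|Q|)^2.\tag{15}$$

*Step 4: one coefficient is large.* Let $P_j$ be the homogeneous part of $P$ of degree $j$. Odd parts have mean zero. So some $0\le l\le p$ satisfies $\mathbb E_wP_{2l}\ge\mathbb E_wP/(p+1)$.

Let $h$ be the coefficient of $u_1^2\cdots u_l^2$ in $P(b(u))$. It depends only on $b_1,\dots,b_l$, and it is a quadratic form in each of them. Averaging over the $b_i$ gives $\mathbb E_bP_{2l}(b(u))=(\|u\|^2/k)^l\,\mathbb E_wP_{2l}$. Comparing coefficients,
$$\mathbb Eh=\frac{l!}{k^l}\,\mathbb E_wP_{2l}\ge\frac{e^{-k}}{p+1}\,\mathbb E_wP .$$
Let $h_j=\mathbb E[h\mid b_1,\dots,b_j]$. It is quadratic in $b_j$, with conditional mean $h_{j-1}$. Applying (13) conditionally $l$ times gives $\mathbb E|h|^{-1/4}\le C^l(\mathbb Eh)^{-1/4}$.

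By Markov's inequality, $|h|\ge e^{-Ck}\,\mathbb E_wP$ with probability at least $1-e^{-k}$. Since $|h|\le\|P(b(\cdot))\|_{\rm c}$ and $\det\Omega\le(9/4)^p$, (14) and (15) complete the proof. ∎

### D.3 Proof of Lemma 3

Include the atom in both measures, and let $m_Z,m_{Z'}\ge a$ be their total masses. The hypothesis still holds, and it gives $m_{Z'}/m_Z\le e^\beta+b/a$. Hence
$$\frac{\mu_Z(A)}{m_Z}\le e^\beta\Big(e^\beta+\frac ba\Big)\frac{\mu_{Z'}(A)}{m_{Z'}}+\frac ba\le e^{2\beta}\,\frac{\mu_{Z'}(A)}{m_{Z'}}+\frac{3b}a.\qquad∎$$

### D.4 Proof of Lemma 4

Consider a class of sets defined by a bounded number of polynomial sign conditions of degree at most $q+1$, with at most $2p+1$ real parameters. Its VC dimension is at most $V=Cp\log(2q)$ (Goldberg and Jerrum, 1995).

For such a class, the expected uniform deviation of sample frequencies is at most $C\sqrt{V/n}$. Its covering number at radius $x<1$ in $L^2$ of any probability measure is at most $(2/x)^{CV}$. These are Theorems 8.3.23 and 8.3.18 of Vershynin (2018).

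Each function in the lemma is an indicator from such a class, or a difference of two such indicators. The deviation bound and the bounded differences inequality give $\mathcal E$.

The half-spaces $\{z:\langle z,v\rangle>0\}$, $v\in T$, also form such a class. The symmetric difference of two of them has Gaussian measure $\angle(v,v')/\pi\ge\|v-v'\|/\pi$. So the Euclidean covering number of $T$ at radius $x\le2$ is at most $(C/x)^{CV}$. Dudley's entropy integral gives $\mathbb E\sup_{v\in T}|\langle z,v\rangle|\le C\sqrt V$. This is at most $\sqrt k/4$ when $C_0$ is large. ∎

## E Weak Differential privacy

We prove Theorem 4.

*The weak DP estimator.* Let $1/h$ be the $\lceil n/2\rceil$-th largest of the $|X_i|$. Since $\mathbb P(|X_i|\ge\lambda_i/2)>0.6$, we have $h\le2/\min_i\lambda_i$ with probability $1-e^{-cn}$.

For the $\lceil n/2\rceil$ largest $|X_i|$, add independent $\mathcal N(0,h^2-X_i^{-2})$ noise to $y_i/X_i$. Given the measurements, this produces independent $\mathcal N(M,h^2)$ variables. For a Gaussian sample of known variance $h^2$ and unrestricted mean, Karwa and Vadhan (2018) give an $(\varepsilon,\delta)$-DP estimator. At our values of $\varepsilon$ and $\delta$, its error is at most $h/2$ with probability $0.99$ for all large $n$. The indices and $h$ depend only on the measurements, so the whole procedure is weak DP.

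*Impossibility under DP.* Bun et al. (2015) prove the following for our $\varepsilon$ and $\delta$. A DP algorithm that maps every $x\in[N]^n$ into $[\min_ix_i,\max_ix_i]$ with probability at least $3/4$ requires $n=\Omega(\log^*N)$. Suppose a DP estimator solves our task for some $n$. We construct such an algorithm for every $N$.

Put $L=1000n$ and $\lambda_i=L^{x_i}$. Draw $M$ uniformly from $[0,1]$, simulate the data, and run the estimator. Output $\lfloor-\log_L|\widetilde M-M|\rfloor$, truncated to $[N]$. This is DP in $x$, because each $x_i$ affects one observation. By accuracy, the output is at least $\min_ix_i$ with probability $0.9$.

Write $X=(X_1,\dots,X_n)$. For any estimator and any $\eta>0$,
$$\mathbb P(|\widetilde M-M|\le\eta\mid X)\le2\eta\int\sup_{0\le M\le1}\varphi_n(y-MX)\,dy=2\eta\Big(1+\frac{\|X\|}{\sqrt{2\pi}}\Big).$$
Take $\eta=L^{-\max_ix_i-1}$, and use $\mathbb E\|X\|\le\sqrt n\,L^{\max_ix_i}$. The output exceeds $\max_ix_i$ with probability at most $2(1+\sqrt n)/L<0.01$. The algorithm therefore succeeds with probability at least $0.89$ for every $N$, a contradiction. ∎
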